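# Optimal learning rates for least squares regression with a norm budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a $C^\infty$ kernel and an approximation error of order $\lambda^\beta$, Wang and Zhou proved that least squares regularization with unbounded sampling learns at the rate $m^{\epsilon-\beta}$ under every marginal distribution. A truncated estimator reaches $m^{\epsilon-1}$, but it leaves the reproducing kernel Hilbert space. We ask what rate is possible for an arbitrary algorithm whose output stays in that space and has norm at most $R$. For Gaussian and other smooth translation invariant kernels we determine this rate, up to powers of $\log m$, for all $R\ge e$. The exponent $\beta$ cannot be improved until $\log R$ is a power of $m$. Beyond that point the gain follows one law on the line and another in all higher dimensions.

*Keywords:* Learning theory; Least squares regression; Reproducing kernel Hilbert spaces; Proper learning; Covering number

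## 1. Introduction

Let $X=[-1,1]^n$ and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be an independent sample from a probability measure $\rho$ on $Z=X\times\mathbb R$. We wish to approximate the regression function $f_\rho(x)=\int y\,d\rho(y|x)$ in the norm $\|\cdot\|_\rho$ of $L^2_{\rho_X}$, where $\rho_X$ is the marginal distribution. Let $\mathcal H_K$ be the reproducing kernel Hilbert space (RKHS) of a continuous kernel $K$ on $X$, and write $B_R=\{f\in\mathcal H_K:\|f\|_K\le R\}$.

Wang and Zhou [18] analyzed the regularization scheme

$$f_{\mathbf z}=\arg\min_{f\in\mathcal H_K}\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_K^2\},\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2. \tag{1.1}$$

They made two assumptions on $\rho$. One is the *moment hypothesis*

$$\int|y|^p\,d\rho(y|x)\le C\,p!\,M^p\qquad\forall p\in\mathbb N,\ x\in X. \tag{1.2}$$

The other is a decay of the *approximation error*,

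$$\mathcal D(\lambda):=\min_{f\in\mathcal H_K}\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2\}\le C_\beta\lambda^\beta\qquad\forall\lambda>0. \tag{1.3}$$

For a $C^\infty$ kernel they obtained $\|f_{\mathbf z}-f_\rho\|_\rho^2=O(m^{\epsilon-\beta})$ for every $\epsilon>0$, and noted that this is optimal when $\beta=1$. Throughout this paper we fix $0<\beta<1$, $C_\beta>0$ and $C,M\ge1$. We denote by $\mathcal P$ the set of all $\rho$ satisfying (1.2) and (1.3).

On $\mathcal P$ a much better rate is available. Since (1.2) gives $|f_\rho|\le CM$, one may apply the projection $\pi_U(f)=\max\{-U,\min\{f,U\}\}$ with $U\ge CM$. Minimizing $\mathcal E_{\mathbf z}(\pi_U(f))$ over a net of a ball of polynomial radius then gives the rate $m^{\epsilon-1}$ by standard arguments (see [9, Chapter 11] or Lemma 5 below).

The projected function generally lies outside $\mathcal H_K$. Yet $\mathcal H_K$ is dense in $C(X)$ for the usual kernels, so some element of $\mathcal H_K$ predicts just as well. *How large must its norm be?* To make the question precise, set

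$$\operatorname{Err}_m(R)=\inf_{\hat f}\ \sup_{\rho\in\mathcal P}\ \mathbb E\|\hat f_{\mathbf z}-f_\rho\|_\rho^2,$$

where the infimum runs over all measurable maps $\mathbf z\mapsto\hat f_{\mathbf z}$ from $Z^m$ to $B_R$. For the Gaussian kernel the answer is as follows.

**Theorem 1.** *Let $K(x,u)=\exp\{-|x-u|^2/\sigma^2\}$ with $\sigma>0$ fixed. If $b\ge(1-\beta)/2$, then $\operatorname{Err}_m(m^b)=m^{-\beta+o(1)}$. If $\theta>0$, then*

$$\operatorname{Err}_m\big(\exp\{m^\theta\}\big)=\begin{cases}m^{-\min\{1,\ \beta(1+4\theta)\}+o(1)},&n=1,\\[2pt] m^{-\min\{1,\ \beta(1+2\theta)\}+o(1)},&n\ge2.\end{cases}$$

For instance, when $\beta=1/2$ and $n\ge2$, replacing the projection requires a norm of about $e^{\sqrt m}$. Theorem 1 will be deduced from the general result of Section 2.

## 2. Main result

The general result concerns kernels

$$K(x,u)=\int_{\mathbb R^n}e^{i\xi\cdot(x-u)}w(\xi)\,d\xi \tag{2.1}$$

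with $w\ge0$ even and integrable. The space $\mathcal H_K$ then consists of the functions $f(x)=\operatorname{Re}\int e^{i\xi\cdot x}\varphi(\xi)\,d\xi$ on $X$ with $\int|\varphi|^2/w<\infty$. The least value of the last integral over all such representations is $\|f\|_K^2$.

**Definition 1.** The kernel (2.1) has *decay exponent* $\alpha\in(0,1]$ if, for some $c_0>0$,

1. $\int\exp\{c_0|\xi|^\alpha\}\,w(\xi)\,d\xi<\infty$;
2. $w(\xi)\ge c_0\exp\{-|\xi|^\alpha/c_0\}$ for all $\xi$ when $\alpha<1$, and $w(\xi)\ge c_0$ for $|\xi|\le c_0$ when $\alpha=1$.

**Remark 1.** Gaussian kernels, inverse multiquadrics and the sinc kernel have decay exponent $1$. The densities $w(\xi)=\exp\{-|\xi|^\alpha\}$ with $\alpha<1$ give $C^\infty$ kernels that are not analytic.

We write $\lesssim$ for an inequality up to a constant depending only on $K,n,\beta,C_\beta,C,M$, and we put

$$q=2\ \text{ if } n=1,\qquad q=1\ \text{ if } n\ge2.$$

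**Theorem 2.** *Let $K$ have decay exponent $\alpha$. For $m\ge3$ and $R\ge e$ define*

$$\Psi_m(R)=R^{-\frac{2\beta}{1-\beta}}+\Big(m\,(\log R)^{2q/\alpha}\Big)^{-\beta}+\frac1m .$$

*Then*

$$\Psi_m(R)\ \lesssim\ \operatorname{Err}_m(R)\ \lesssim\ \Psi_m(R)\,(\log m)^{(n+10)/\alpha}. \tag{2.2}$$

*Moreover, for each $0<\delta<1$ there is an algorithm with values in $B_R$ such that, for every $\rho\in\mathcal P$, with confidence $1-\delta$,*

$$\|\hat f_{\mathbf z}-f_\rho\|_\rho^2\lesssim\Psi_m(R)\,(\log m)^{(n+10)/\alpha}\log\frac2\delta .$$

The first term of $\Psi_m(R)$ is the approximation error of $B_R$, and the third is present for every algorithm. The middle term is the price of staying in $\mathcal H_K$. It arises already for noise-free distributions on three points.

Two of these points are close together and force a steep slope on the estimator. The third is rarely sampled, and $f_\rho$ vanishes there. A steep function in $B_R$ needs a distance of about $r=(\log R)^{-1/\alpha}$ to flatten, so it is large at some possible location of the third point. If $n\ge2$, the target can be tilted to vanish at that location at the cost of a constant factor in its norm. On the line it must be bent, which costs a factor $1/r$. This accounts for the two values of $q$.

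For polynomial radii the lower bound needs no translation invariance, and it holds for one fixed distribution.

**Definition 2.** We call $\mathcal H_K$ *nondegenerate* if $\mathcal H_K\subset C^2(X)$ and, for each finite $E\subset X\setminus\{0\}$, the evaluations at the points of $E$ and the partial derivatives of orders $0,1,2$ at the origin are linearly independent functionals on $\mathcal H_K$.

Kernels with a decay exponent have this property. Indeed, a nontrivial function $P(\xi)+\sum_{x\in E}c_xe^{i\xi\cdot x}$, with $P$ a polynomial, cannot vanish on a ball.

**Theorem 3.** *Let $K$ be $C^\infty$, let $\mathcal H_K$ be nondegenerate, and let $b>0$. Consider any algorithm which, for every $m$, returns a function in $B_{m^b}$ whenever all $|y_i|\le1$. Then there is $\rho\in\mathcal P$, with $y=f_\rho(x)\in[-1,1]$ almost surely, such that for every $\epsilon>0$*

$$\mathbb E\|\hat f_{\mathbf z}-f_\rho\|_\rho^2\ge m^{-\beta-\epsilon}\quad\text{for infinitely many } m.$$

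Scheme (1.1) satisfies $\|f_{\mathbf z}\|_K\le\lambda^{-1/2}$ when all $|y_i|\le1$. Thus the exponent in [18] is optimal for every $\beta$ among algorithms of polynomial norm. Our method also applies to finite smoothness.

**Example 1.** Let $\mathcal H_K$ be the Sobolev space $H^\tau(X)$, and let $k$ be an integer with $2\le k<\tau-n/2$. For $b>0$, Proposition 1 below, with $\ell$ a small multiple of $m^{-(b+\beta/2)/(k-q\beta)}$, gives

$$\operatorname{Err}_m(m^b)\gtrsim m^{-\beta(k+2qb)/(k-q\beta)}.$$

The exponent tends to $\beta$ as $k\to\infty$. We do not claim that it is sharp.

We now compare these results with two lines of earlier work.

The first is the error analysis of (1.1) and related schemes. Optimal rates for targets in $\mathcal H_K$ are due to Caponnetto and De Vito [4]. For $\beta<1$, Steinwart, Hush and Scovel [15] treat $\pi_M(f_{\mathbf z})$, and the papers [7,19,17] dispense with the projection. To pass the exponent $\beta$, they use an embedding condition that bounds the supremum norm by the norms of $\mathcal H_K$ and $L^2_{\rho_X}$. This is a restriction on $\rho_X$. Theorem 3 shows that, without some further assumption, no algorithm of polynomial norm can pass that exponent.

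Very large norms also occur when a fixed Gaussian kernel is used for a target of finite smoothness [14,10]. There they are needed merely to approximate the target. In our setting a function of norm $O(m^{(1-\beta)/(2\beta)})$ always has squared error $1/m$, and the larger norm is needed in order to learn.

The second line concerns proper learning, in which the output must belong to the model. For linear predictors competing with a ball of radius $A$, Shamir [13] proved that a term $A^2/m$ is unavoidable. Nonlinear predictors can avoid it [8,16,11]. We take from this literature the device of a rare point that the sample misses. Those lower bounds use the linearity of the output, whereas the spaces in Theorem 2 approximate every continuous function.

That a smooth kernel behaves like a space of polynomials of degree polylogarithmic in the norm is also a known principle. It underlies the capacity estimates in [20,1] and the results on learning halfspaces in [12,5]. To our knowledge, the relation between norm and learning rate in Theorem 2 has not been determined before, and the construction attaining it is new.

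That construction uses $\beta,C_\beta,C,M$ and searches a net, so we make no claim of computational efficiency. Two questions remain open.

1. Can the logarithmic gap in (2.2) be closed?
2. What is the exact order of $\operatorname{Err}_m(m^b)$ for Sobolev spaces?

## 3. Error at an unseen point

For $k\ge0$ let

$$\kappa_k=\sup\{|\partial_i^kf(x)|:f\in B_1,\ x\in X,\ 1\le i\le n\}.$$

We use this quantity only when $\mathcal H_K\subset C^k(X)$, in which case it is finite. For a $C^\infty$ kernel this holds for all $k$ [21].

If $n=1$, put $v_1=1$ and $v_2=-1$. If $n\ge2$, let $v_1,v_2$ be the first two coordinate vectors.

**Lemma 1.** *Suppose that $y=g(x)\in[-1,1]$ almost surely, where $g\in\mathcal H_K$ and $\|g\|_\rho^{1-\beta}\|g\|_K^\beta\le\sqrt{C_\beta}$. Then $\rho\in\mathcal P$.*

**Proof.** Condition (1.2) is clear. Testing (1.3) with $0$ and with $g$ gives

$$\mathcal D(\lambda)\le\min\{\|g\|_\rho^2,\lambda\|g\|_K^2\}\le\|g\|_\rho^{2(1-\beta)}\|g\|_K^{2\beta}\lambda^\beta.\qquad\square$$

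The next lemma says that a function which is steep at the origin must be large some distance away.

**Lemma 2.** *Let $F\in C^k[-\ell,\ell]$ with $k\ge1$. Put $r=\ell/k$, $\eta=\ell^k\|F^{(k)}\|_\infty/k!$ and $S=\max_{r/4\le|t|\le\ell}|F(t)|$. Then*

$$|F(h)-F(0)|\le\frac{4h}{r}S+3\eta\qquad\text{for }0<h\le r/8 .$$

**Proof.** The Taylor polynomial $P$ of degree $k-1$ satisfies $|F-P|\le\eta$ on $[-\ell,\ell]$. Let $\|P\|$ be its supremum norm there. Bernstein's inequality [6, Chapter 4] states that $|P'(t)|\le k\|P\|/\sqrt{\ell^2-t^2}$. Hence $|P'(t)|\le2\|P\|/r$ for $|t|\le\ell/2$.

For $|t|\le r/4$, comparison with the nearer of the points $\pm r/4$ gives $|P(t)|\le S+\eta+\|P\|/2$. It follows that $\|P\|\le2(S+\eta)$. Therefore $|F(h)-F(0)|\le2\eta+4h(S+\eta)/r$, which implies the claim. $\square$

We now construct a target that vanishes where a given steep function is large.

**Lemma 3.** *Let $\mathcal H_K$ be nondegenerate and let $E\subset X\setminus\{0\}$ be finite. There are $\ell_E\in(0,1]$ and $c_E>0$ with the following property. Let $m,k\in\mathbb N$, $0<\ell\le\ell_E$ and $a>0$, and put $r=\ell/k$ and $h=r/(8\sqrt m)$. If $f\in\mathcal H_K$ satisfies*

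$$\|f\|_K\,\kappa_k\ell^k/k!\le a/12, \tag{3.1}$$

*then there are $u\in X$ with $2h\le|u|\le\ell$ and $g\in\mathcal H_K$ such that*

$$g(hv_1)=a,\quad g(hv_2)=-a,\quad g=0\text{ on }E\cup\{u\},\quad \|g\|_K\le c_E\,a\sqrt m\,r^{-q}, \tag{3.2}$$

$$(f(hv_1)-a)^2+(f(hv_2)+a)^2+\frac{f(u)^2}{m}\ge\frac{a^2}{4}. \tag{3.3}$$

**Proof.** We choose $u=tv_i$ with $i\in\{1,2\}$ and $r/4\le|t|\le\ell$. Note that $|t|\ge2h$. If one of the first two terms in (3.3) is at least $a^2/4$, any such choice will do.

Otherwise $f(hv_1)-f(hv_2)\ge a$, so $|f(hv_i)-f(0)|\ge a/2$ for some $i$. Lemma 2 for $F(t)=f(tv_i)$ yields $a/2\le S/(2\sqrt m)+a/4$. Thus some admissible $t$ has $|f(tv_i)|\ge a\sqrt m/2$, which proves (3.3).

To construct $g$, we express its three prescribed values through three functionals. For $n=1$ take the divided differences

$$g(h),\qquad g[-h,h],\qquad g[-h,h,u].$$

Their required values are $a$, $a/h$ and a number of modulus at most $4a/(h|t|)$. As $\ell\to0$ the functionals tend to $g(0)$, $g'(0)$ and $g''(0)/2$. For $n\ge2$ take

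$$g(hv_1),\qquad\frac{g(hv_1)-g(hv_2)}h,\qquad\frac{g(tv_i)-g(hv_i)}{t-h}.$$

Their required values have modulus at most $2a/h$. Their limits are $g(0)$, $(\partial_1-\partial_2)g(0)$ and $\partial_ig(0)$.

By nondegeneracy, for each $i$ there are three functions in $\mathcal H_K$ that vanish on $E$ and are dual to the limit functionals. If $\ell_E$ is small, the matrix of our three functionals on these functions is within $1/2$ of the identity in operator norm, for all admissible $h$ and $t$. Solving the linear system gives $g$ with norm at most a constant times $a/(h|t|^{q-1})$. Finally, $1/(h|t|^{q-1})\le32\sqrt m\,r^{-q}$. $\square$

**Proposition 1.** *Let $\mathcal H_K$ be nondegenerate. There are constants $\ell_0,c_1\in(0,1]$ such that the following holds. Let $k\in\mathbb N$, $0<\ell\le\ell_0$, $r=\ell/k$ and $a=c_1(r^{2q}/m)^{\beta/2}$. If $R\kappa_k\ell^k/k!\le a/12$, then $\operatorname{Err}_m(R)\ge a^2/32$.*

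**Proof.** Take $E=\emptyset$, $\ell_0=\ell_E$ and $h$ as in Lemma 3. Let $\rho_0$ be uniform on $\{(hv_1,a),(hv_2,-a)\}$. Given an algorithm with values in $B_R$, let $\bar f\in B_R$ be its mean output under $\rho_0^m$. Apply Lemma 3 to $\bar f$ and set

$$\rho=\Big(1-\frac1{2m}\Big)\rho_0+\frac1{2m}\delta_{(u,0)}.$$

By (3.2), $y=g(x)$ almost surely and $\|g\|_\rho^{1-\beta}\|g\|_K^\beta\le c_1c_E^\beta$. So $\rho\in\mathcal P$ by Lemma 1 if $c_1$ is small.

With probability at least $1/2$, a sample from $\rho$ misses $u$. Conditionally on this event its law is $\rho_0^m$. Jensen's inequality and (3.3) give

$$\mathbb E\|\hat f_{\mathbf z}-f_\rho\|_\rho^2\ge\tfrac12\|\bar f-g\|_\rho^2\ge a^2/32.\qquad\square$$

## 4. Dealing with large values inside the RKHS

In this section $K$ has decay exponent $\alpha$ and $m\ge3$. We write $L=\log m$ and $b_0=(1-\beta)/(2\beta)$. The algorithm has a radius $A$ and a scale $r$, subject to

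$$1\le A\le m^{b_0},\qquad m^{-b_0}\le r\le1. \tag{4.1}$$

It works in three steps. It first collects the functions in a net of $B_A$ whose projections fit the data. On each cube of side $r$ it then selects one of them, or zero, that is safe to use without projection. Finally it glues the selections into one element of $\mathcal H_K$.

We need some standard consequences of spectral decay (compare [20]).

**Lemma 4.** *There is a constant $c_2$ with $\kappa_k\le(c_2k^{1/\alpha})^k$ for all $k\ge1$. Moreover, let $0<\eta\le1/e$ and $D=(\log(1/\eta))^{1/\alpha}$.*

*(a) Each $f\in B_1$ is uniformly within $\eta$ of a function $\int_{|\xi|\le T_0}e^{i\xi\cdot x}\varphi(\xi)\,d\xi$ with $T_0\lesssim D$ and $\int|\varphi|\le\kappa_0$.*

*(b) Each $f\in B_1$ is uniformly within $\eta$ of a polynomial of degree $\lesssim D$.*

*(c) The ball $B_1$ contains an $\eta$-net for the supremum norm whose cardinality has logarithm $\lesssim D^n\log(1/\eta)$.*

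**Proof.** Write $f=\int e^{i\xi\cdot x}\varphi\,d\xi$ with $\varphi(-\xi)=\overline{\varphi(\xi)}$ and $\int|\varphi|^2/w\le1$. The Schwarz inequality and Definition 1 give $\int|\varphi|\le(\int w)^{1/2}=\kappa_0$, as well as

$$\int|\xi|^k|\varphi|\lesssim\sup_{t>0}t^ke^{-c_0t^\alpha/2},\qquad\int_{|\xi|>T_0}|\varphi|\lesssim e^{-c_0T_0^\alpha/2}.$$

These imply the bound on $\kappa_k$ and (a).

For $|\xi|\le T_0$, $x\in X$ and $N\ge e^2\sqrt n\,T_0$, the Taylor polynomial of $e^{i\xi\cdot x}$ of degree $N-1$ has error at most $(\sqrt nT_0)^N/N!\le e^{-N}$. This gives (b). Part (c) follows from (b) and the volume bound for nets in a space of dimension $\lesssim D^n$. $\square$

### 4.1. Collecting candidates with confidence

Let $\mathcal G\subset B_A$ be a $1/m$-net of $B_A$ with $\log|\mathcal G|\lesssim L^{n/\alpha+1}$. Choose $\lambda$ with $C_\beta\lambda^{\beta-1}=A^2$. The minimizer in (1.3) then lies in $B_A$ and has squared error at most $C_\beta\lambda^\beta$. Since $A^{-2\beta/(1-\beta)}\ge1/m$, there is a nonrandom $f^*\in\mathcal G$ with

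$$\|f^*-f_\rho\|_\rho^2\le c_3A^{-2\beta/(1-\beta)},\qquad c_3=2C_\beta^{1/(1-\beta)}+2. \tag{4.2}$$

For $U\ge2CM$ and $0<\delta<1$ define

$$\Delta=c_3A^{-2\beta/(1-\beta)}+\frac{40U^2}{m}\log\frac{2|\mathcal G|}{\delta}.$$

Let $f_0$ minimize $\mathcal E_{\mathbf z}(\pi_U(f))$ over $\mathcal G$, with ties broken in a fixed order. The set of candidates is

$$\mathcal F=\{f\in\mathcal G:\ \mathcal E_{\mathbf z}(\pi_U(f))\le\mathcal E_{\mathbf z}(\pi_U(f_0))+4\Delta\}.$$

Write $d_f=|\pi_U(f)-f_\rho|$. The next lemma is a variant of the finite net estimate [18, Lemma 6].

**Lemma 5.** *With confidence $1-\delta$, we have $f^*\in\mathcal F$ and $\|d_f\|_\rho^2\le15\Delta$ for all $f\in\mathcal F$.*

**Proof.** We use Bernstein's probability inequality [3, Theorem 2.10]. If $\mathbb E|\zeta|^p\le\frac12p!\,vc^{p-2}$ for all integers $p\ge2$, then the mean of $m$ independent copies of $\zeta$ is within $\sqrt{2vt/m}+ct/m$ of $\mathbb E\zeta$ with probability at least $1-2e^{-t}$.

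Fix $f\in\mathcal G$ and let

$$\zeta=(\pi_U(f)(x)-f_\rho(x))\,(\pi_U(f)(x)+f_\rho(x)-2y).$$

Its expectation is $V(f)=\|d_f\|_\rho^2$, and its sample mean is $\hat V(f)=\mathcal E_{\mathbf z}(\pi_U(f))-\mathcal E_{\mathbf z}(f_\rho)$. The first factor is bounded by $2U$. By (1.2), the conditional $p$th absolute moment of the second is at most $p!(4U)^p$. So we may take $v=32U^2V(f)$ and $c=8U^2$.

With $t=\log(2|\mathcal G|/\delta)$, a union bound gives, with confidence $1-\delta$,

$$|\hat V(f)-V(f)|\le\tfrac12V(f)+40U^2t/m\le\tfrac12V(f)+\Delta\qquad\forall f\in\mathcal G.$$

By (4.2), $V(f^*)\le\Delta$. Hence $-\Delta\le\hat V(f_0)\le\hat V(f^*)\le\frac52\Delta$, and so $f^*\in\mathcal F$. Each $f\in\mathcal F$ has $\hat V(f)\le\frac{13}2\Delta$, whence $V(f)\le15\Delta$. $\square$

### 4.2. Choosing a candidate on each cube

Partition $\mathbb R^n$ into a grid of cubes $Q$ of side $r$. Let $Q^*$ be the set of points of $X$ at $\ell^\infty$-distance at most $r$ from $Q$, and keep only the cubes with $Q^*\neq\emptyset$. Each $Q^*$ is a box with sides at most $3r$. Each point of $X$ lies in at most $4^n$ of these boxes. Take

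$$U=2CM+\max\{3n\kappa_1,9\kappa_2\}\,Ar^q. \tag{4.3}$$

**Lemma 6.** *From $\mathcal F$ and $f_0$ alone one can choose functions $g_Q\in\mathcal F\cup\{0\}$ such that, on the event of Lemma 5,*

$$\sum_Q\int_{Q^*}|g_Q-f_\rho|^2\,d\rho_X\lesssim L^{1/\alpha}\Delta .$$

**Proof.** Since $|f_\rho|\le U/2$, every function $f$ satisfies

$$d_f=|f-f_\rho|\ \text{ where }|f|\le U,\qquad d_f\ge U/2\ge|f_\rho|\ \text{ where }|f|\ge U. \tag{4.4}$$

If $|f_0|\le2U$ throughout $Q^*$, set $g_Q=f_0$. Otherwise, if $|f_0|\ge U$ throughout $Q^*$, set $g_Q=0$. In both cases (4.4) gives $|g_Q-f_\rho|\le3d_{f_0}$ on $Q^*$. These cubes together contribute $\lesssim\Delta$.

Call the remaining cubes *steep*. On a steep $Q^*$, the function $|f_0|$ takes values below $U$ and above $2U$. If $n\ge2$, the oscillation of $f_0$ on $Q^*$ is at most $3n\kappa_1Ar\le U$. So there are no steep cubes, and the proof is complete in that case.

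Let $n=1$. By Lemma 4(b), $f_0$ is within $1/3$ of a polynomial $P$ of degree $\lesssim L^{1/\alpha}$. The polynomial $P^2-(3U/2)^2$ changes sign on every steep $Q^*$. Hence there are $\lesssim L^{1/\alpha}$ steep cubes, and it suffices to make each contribute $\lesssim\Delta$.

Fix a steep cube and a point $x_Q\in Q^*$. By (4.3),

$$|f(x)-f(\tilde x)-f'(x_Q)(x-\tilde x)|\le9\kappa_2Ar^2\le U\qquad\forall f\in B_A,\ x,\tilde x\in Q^*. \tag{4.5}$$

Let $g$ be the flattest candidate, that is, a minimizer of $|g'(x_Q)|$ over $\mathcal F$. We distinguish two cases.

*Case 1: some $f\in\mathcal F$ satisfies $\max\{|f|,|g|\}>U$ throughout $Q^*$.* Set $g_Q=0$. By (4.4), $|f_\rho|\le d_f+d_g$ on $Q^*$, so the contribution is $\lesssim\Delta$.

*Case 2: there is no such $f$.* Set $g_Q=g$. Since $f^*\in\mathcal F$, there is $\tilde x\in Q^*$ with $|f^*(\tilde x)|\le U$ and $|g(\tilde x)|\le U$. We apply (4.5) to $g$, use the minimality of its slope, and then apply (4.5) to $f^*$. For $x\in Q^*$ this gives

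$$|g(x)|\le2U+|(f^*)'(x_Q)|\,|x-\tilde x|\le4U+|f^*(x)|.$$

Thus $|g-f_\rho|\le5U+|f^*-f_\rho|$ on $Q^*$. Treating the points with $|g|\le U$ and with $|g|>U$ separately, we get from (4.4)

$$|g-f_\rho|\le10\,d_g+|f^*-f_\rho|\qquad\text{on }Q^*.$$

By Lemma 5 and (4.2), the contribution is again $\lesssim\Delta$. $\square$

### 4.3. Gluing the local choices

**Lemma 7.** *Assume (4.1). There is a constant $c_4$ such that, for any family $g_Q\in B_A$, some $\hat f\in\mathcal H_K$ satisfies*

$$\|\hat f\|_K\le\exp\{c_4L^2r^{-\alpha}\},\qquad \operatorname{dist}\big(\hat f(x),\ \operatorname{conv}\{g_Q(x):x\in Q^*\}\big)\lesssim\frac1m\quad\forall x\in X.$$

**Proof.** Let $k=\lceil(b_0+1)L\rceil$. Let $J$ be the Jackson-type probability density on $\mathbb R^n$ proportional to

$$\prod_{l=1}^n\left(\frac{\sin(ex_l/r)}{ex_l/r}\right)^{2k}.$$

Its Fourier transform is supported in $[-2ek/r,2ek/r]^n$. Its mass outside $[-r,r]^n$ is $\lesssim e^{-k}$, because $\int_{|s|>e}s^{-2k}ds\le2e^{1-2k}$ and $\int(\sin s/s)^{2k}ds\gtrsim k^{-1/2}$.

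Put $\phi_Q=J*\mathbf 1_Q\ge0$. Then $\sum_Q\phi_Q\le1$. For $x\in X$, the cubes with $x\in Q^*$ cover $x+[-r,r]^n$, so their weights $\phi_Q(x)$ add up to $1-O(e^{-k})$.

By Lemma 4(a), each $g_Q$ is within $1/m$ on $X$ of a function $\tilde g_Q$ that is bounded by $\kappa_0A$ on $\mathbb R^n$ and has frequencies $\lesssim L^{1/\alpha}$. Since $Ae^{-k}\le1/m$, the function $F=\sum_Q\phi_Q\tilde g_Q$ has the required distance property.

The retained cubes lie in $[-3,3]^n$, so $\|F\|_{L^1(\mathbb R^n)}\lesssim A$. Therefore

$$F(x)=\int_{|\xi|\le T}e^{i\xi\cdot x}\Phi(\xi)\,d\xi,\qquad\|\Phi\|_\infty\lesssim A,\qquad T\lesssim L^{1/\alpha}+L/r.$$

If $\alpha<1$, take $\hat f=\operatorname{Re}F$. By Definition 1, $\|\hat f\|_K^2\lesssim A^2T^n\exp\{T^\alpha/c_0\}$. As $T^\alpha\lesssim Lr^{-\alpha}$, this is the claimed bound.

If $\alpha=1$, only frequencies $|\xi|\le c_0$ are known to be available. We imitate each plane wave on $X$ by such frequencies, as in the theory of superoscillations [2]. Let $S=\sqrt n\,T$, $0<\mu<1$ and $N=\lceil e^2S+\log(1/\mu)\rceil$. For $|\xi|\le T$ put

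$$z=\frac{e^{i\mu\xi\cdot x}-1}{\mu},\qquad\psi(x)=\prod_{l=1}^n\frac{\sin\mu x_l}{\mu x_l},\qquad W_\xi(x)=\psi(x)\sum_{j<N}\frac{z^j}{j!}.$$

On $X$ we have $\operatorname{Re}z\le0$, $|z|\le S$ and $|z-i\xi\cdot x|\le\mu S^2$. Also $|\psi|\le1$ and $|1-\psi|\le n\mu$. In the left half-plane the exponential is $1$-Lipschitz, and its Taylor remainder is at most $|z|^N/N!\le e^{-N}\le\mu$. Hence

$$|W_\xi(x)-e^{i\xi\cdot x}|\le\mu(S^2+n+1)\qquad\forall x\in X.$$

Expanding the powers of $z$ gives $W_\xi=\sum_{j<N}a_j\psi(x)e^{ij\mu\xi\cdot x}$ with $\sum|a_j|\le e(2/\mu)^N$. The function $\psi$ has spectral density $(2\mu)^{-n}\mathbf 1_{[-\mu,\mu]^n}$. So all frequencies of $W_\xi$ have modulus at most $\mu(NT+\sqrt n)$.

Both $T$ and $\|\Phi\|_1$ are bounded by fixed powers of $m$. We can therefore take $\mu=m^{-b_1}$ with a constant $b_1$ so large that

$$\mu(NT+\sqrt n)\le c_0,\qquad\mu(S^2+n+1)\|\Phi\|_1\le1/m.$$

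Then $\hat f=\operatorname{Re}\int_{|\xi|\le T}W_\xi\,\Phi(\xi)\,d\xi$ is within $1/m$ of $\operatorname{Re}F$ on $X$. By Minkowski's inequality,

$$\|\hat f\|_K\le\|\Phi\|_1\;e(2/\mu)^N\,c_0^{-1/2}(2\mu)^{-n/2}.$$

Since $N\lesssim L/r$, the logarithm of this bound is $\lesssim L^2/r$. $\square$

**Proposition 2.** *Assume (4.1) and let $0<\delta<1$. There is an algorithm whose output always satisfies $\|\hat f_{\mathbf z}\|_K\le\exp\{c_4L^2r^{-\alpha}\}$ and $\|\hat f_{\mathbf z}\|_\infty\lesssim A$, and such that for every $\rho\in\mathcal P$, with confidence $1-\delta$,*

$$\|\hat f_{\mathbf z}-f_\rho\|_\rho^2\lesssim L^{1/\alpha}\Big(L^{n/\alpha+1}+\log\frac2\delta\Big)\Big(A^{-\frac{2\beta}{1-\beta}}+\frac{A^2r^{2q}}m\Big). \tag{4.6}$$

**Proof.** Apply Lemma 7 to the functions from Lemma 6. The output depends only on the pair $(\mathcal F,f_0)$, which takes finitely many values, so the algorithm is measurable. The distance property bounds $\|\hat f_{\mathbf z}\|_\infty$ and gives

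$$|\hat f_{\mathbf z}(x)-f_\rho(x)|^2\lesssim m^{-2}+\sum_{Q:\,x\in Q^*}|g_Q(x)-f_\rho(x)|^2.$$

Integrate, apply Lemma 6, and insert (4.3) into $\Delta$. The terms of order $1/m$ are absorbed by $A^{-2\beta/(1-\beta)}$. $\square$

## 5. Deriving the learning rates

**Proof of Theorem 2.** *Upper bounds.* Suppose first that $\log R>c_4L^2$. Choose

$$r=\max\big\{(c_4L^2/\log R)^{1/\alpha},\ m^{-b_0/q}\big\},\qquad A=(m/r^{2q})^{(1-\beta)/2}.$$

Then (4.1) holds, and the algorithm of Proposition 2 takes values in $B_R$. The last factor in (4.6) equals

$$2(r^{2q}/m)^\beta\lesssim L^{4q/\alpha}\,\Psi_m(R).$$

Suppose next that $\log R\le c_4L^2$. Use Section 4.1 with $A=\min\{R,m^{(1-\beta)/2}\}$ and $U=2CM+\kappa_0A$, and output $f_0=\pi_U(f_0)\in B_R$. By Lemma 5, (4.6) holds with $r=1$. Its last factor is now

$$\lesssim R^{-2\beta/(1-\beta)}+m^{-\beta}\lesssim L^{4q/\alpha}\,\Psi_m(R).$$

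Since $(n+1+4q)/\alpha+1\le(n+10)/\alpha$, the confidence bound follows in both cases. For the expectation take $\delta=1/(mA^2)$. Then $\log(2/\delta)\lesssim L$, and the exceptional event contributes $\lesssim A^2\delta=1/m$.

*Lower bound, first and third terms.* By nondegeneracy there is $g_0\in\mathcal H_K$ with $g_0(0)=0$ and $\partial_1g_0(0)=1$. Fix $h_0\in(0,1]$ such that $h/2\le g_0(hv_1)\le2h$ for $0<h\le h_0$.

Let $\rho_X$ be uniform on $\{0,hv_1\}$ with $h=cR^{-1/(1-\beta)}$, and let $y=4\kappa_1R\,g_0(x)$. For a small constant $c$, Lemma 1 shows that $\rho\in\mathcal P$. Between the two atoms $f_\rho$ changes by at least $2\kappa_1Rh$, while a function in $B_R$ changes by at most $\kappa_1Rh$. Hence

$$\operatorname{Err}_m(R)\gtrsim(Rh)^2\gtrsim R^{-2\beta/(1-\beta)}.$$

Next give the points $0$ and $h_0v_1$ the masses $1-\frac1{2m}$ and $\frac1{2m}$, and let $y=\pm c\,g_0(x)$. Both distributions lie in $\mathcal P$ for small $c$. Under either one, with probability at least $1/2$, the sample consists of $m$ copies of $(0,0)$. The output for this sample errs by at least $ch_0/2$ at $h_0v_1$ for one of the signs. Hence $\operatorname{Err}_m(R)\gtrsim1/m$.

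*Lower bound, middle term.* If $R<m^{(1-\beta)/2}$, the middle term is at most the first. So assume $R\ge m^{(1-\beta)/2}$, which gives $\log(mR)\lesssim\log R$.

In Proposition 1 take $\ell=c_5k^{1-1/\alpha}$ with $c_5=\min\{\ell_0,1/(e^2c_2)\}$. Then $r=c_5k^{-1/\alpha}$. Lemma 4 and $k!\ge(k/e)^k$ give $\kappa_k\ell^k/k!\le e^{-k}$. The hypothesis of Proposition 1 therefore holds as soon as

$$Re^{-k}\le\frac{c_1}{12}\,\big(c_5k^{-1/\alpha}\big)^{q\beta}m^{-\beta/2}.$$

This is true for $k=\lceil c_6\log(mR)\rceil$ with a large constant $c_6$. We conclude that

$$\operatorname{Err}_m(R)\gtrsim(mk^{2q/\alpha})^{-\beta}\gtrsim\big(m(\log R)^{2q/\alpha}\big)^{-\beta}.\qquad\square$$

**Proof of Theorem 3.** We iterate the construction of Proposition 1. Stage $j$ produces a finite measure $\nu_j$ with finite support $E_j\subset X\setminus\{0\}$, and a function $F_j\in\mathcal H_K$ with $|F_j|<1$ on $E_j\cup\{0\}$. Start from $\nu_0=0$, $F_0=0$, $m_0=0$ and the weight $\omega_1=1$.

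*Stage $j$.* We apply Lemma 3 with $E=E_{j-1}$. Put $\epsilon_j=\beta/(4j)$ and fix an integer $k\ge(b+2)/\epsilon_j$. Fix $0<\gamma_j\le2^{-j}$ with $\sqrt2\,\gamma_jc_E^\beta\le2^{-j}\sqrt{C_\beta}$. For a large integer $m$ set

$$\ell=m^{-\epsilon_j},\qquad r=\ell/k,\qquad h=\frac r{8\sqrt m},\qquad a_j=\gamma_j(r^{2q}/m)^{\beta/2}.$$

Consider the distribution whose marginal is proportional to $\nu_{j-1}+\omega_j(\delta_{hv_1}+\delta_{hv_2})$. Its outputs are $F_{j-1}$ on $E_{j-1}$, and $F_{j-1}(hv_1)+a_j$ and $F_{j-1}(hv_2)-a_j$ at the two new atoms. For large $m$ all these outputs lie in $(-1,1)$. So the mean output $\bar f$ of the algorithm on $m$ samples lies in $B_{m^b}$.

For large $m$, the function $f=\bar f-F_{j-1}$ satisfies (3.1) with $a=a_j$. Indeed, the left side is $O(m^{-2})$, while $a_j$ is at least a constant times $1/m$. Let $u_j$ and $g_j$ be given by Lemma 3, and set

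$$F_j=F_{j-1}+g_j,\qquad\nu_j=\nu_{j-1}+\omega_j\Big(\delta_{hv_1}+\delta_{hv_2}+\frac1{2m}\delta_{u_j}\Big).$$

As $m\to\infty$, the three new atoms tend to $0$, and by (3.2)

$$|g_j(0)|\le a_j(1+\kappa_1c_Er^{1-q})\to0.$$

Also $2q\beta\epsilon_j<1/j$. We can thus fix $m=m_j>m_{j-1}$ so large that the new atoms lie outside $E_{j-1}$, that $|F_j|<1$ on $E_j\cup\{0\}$, and that

$$\omega_ja_j^2/96\ge m_j^{-\beta-1/j}. \tag{5.1}$$

Finally choose $0<\omega_{j+1}\le\omega_j/2$ with $6\omega_{j+1}\le\min\{1/(2m_j),\ a_j^2/\|g_j\|_\infty^2\}$.

*The limit distribution.* Let $\nu=\lim\nu_j$. Then $2\le\nu(X)\le6$, and the stages after $j$ have total mass at most $6\omega_{j+1}$. Define $\rho$ by $\rho_X=\nu/\nu(X)$ and $y=\sum_jg_j(x)$. On $E_j$ this sum equals $F_j$, so $|y|<1$ and (1.2) holds.

The function $g_j$ vanishes on $E_{j-1}\cup\{u_j\}$, so the choice of $\omega_{j+1}$ gives $\|g_j\|_\rho\le\sqrt2\,a_j$. In particular $\sum_j\|g_j\|_\rho<\infty$. As a function of $f_\rho$, the quantity $\sqrt{\mathcal D(\lambda)}$ is subadditive and bounded by $\|f_\rho\|_\rho$. The estimate in Lemma 1, together with (3.2) and the choice of $\gamma_j$, therefore yields

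$$\sqrt{\mathcal D(\lambda)}\le\lambda^{\beta/2}\sum_j\|g_j\|_\rho^{1-\beta}\|g_j\|_K^\beta\le\sqrt{C_\beta}\,\lambda^{\beta/2}.$$

Thus $\rho\in\mathcal P$.

*The error.* The point $u_j$ and all later atoms together have $\rho_X$-mass at most $1/(2m_j)$. A sample of size $m_j$ misses them with probability at least $1/2$. Conditionally on this event it has the law that defined $\bar f$ at stage $j$. By Jensen's inequality, (3.3) and (5.1),

$$\mathbb E\|\hat f_{\mathbf z}-f_\rho\|_\rho^2\ge\frac12\|\bar f-f_\rho\|_\rho^2\ge\frac12\cdot\frac{\omega_j}{12}\cdot\frac{a_j^2}4\ge m_j^{-\beta-1/j}.$$

This holds for every $j$, which proves the theorem. $\square$

The Gaussian kernel has decay exponent $\alpha=1$. Substituting $R=m^b$ and $R=\exp\{m^\theta\}$ into (2.2) gives Theorem 1.

## References

[1] M. Belkin, Approximation beats concentration? An approximation view on inference with smooth radial kernels, in: Proceedings of the 31st Conference on Learning Theory, 2018.

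[2] M.V. Berry, Faster than Fourier, in: Quantum Coherence and Reality, World Scientific, Singapore, 1994, pp. 55–65.

[3] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[4] A. Caponnetto, E. De Vito, Optimal rates for the regularized least-squares algorithm, Found. Comput. Math. 7 (2007) 331–368.

[5] A. Daniely, N. Linial, S. Shalev-Shwartz, The complexity of learning halfspaces using generalized linear methods, in: Proceedings of the 27th Conference on Learning Theory, 2014.

[6] R.A. DeVore, G.G. Lorentz, Constructive Approximation, Springer, Berlin, 1993.

[7] S. Fischer, I. Steinwart, Sobolev norm learning rates for regularized least-squares algorithms, J. Mach. Learn. Res. 21 (205) (2020) 1–38.

[8] J. Forster, M.K. Warmuth, Relative expected instantaneous loss bounds, J. Comput. System Sci. 64 (2002) 76–102.

[9] L. Györfi, M. Kohler, A. Krzyżak, H. Walk, A Distribution-Free Theory of Nonparametric Regression, Springer, New York, 2002.

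[10] H. Lin, M. Reimherr, Misspecified spectral algorithms with fixed-bandwidth Gaussian kernels are minimax optimal, arXiv:2501.10870.

[11] J. Mourtada, T. Vaškevičius, N. Zhivotovskiy, Distribution-free robust linear regression, Math. Stat. Learn. 4 (2021) 253–292.

[12] S. Shalev-Shwartz, O. Shamir, K. Sridharan, Learning kernel-based halfspaces with the 0-1 loss, SIAM J. Comput. 40 (2011) 1623–1646.

[13] O. Shamir, The sample complexity of learning linear predictors with the squared loss, J. Mach. Learn. Res. 16 (2015) 3475–3486.

[14] S. Smale, D.X. Zhou, Estimating the approximation error in learning theory, Anal. Appl. 1 (2003) 17–41.

[15] I. Steinwart, D. Hush, C. Scovel, Optimal rates for regularized least squares regression, in: Proceedings of the 22nd Conference on Learning Theory, 2009, pp. 79–93.

[16] T. Vaškevičius, N. Zhivotovskiy, Suboptimality of constrained least squares and improvements via non-linear predictors, Bernoulli 29 (2023) 473–495.

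[17] Caixing Wang, On the optimality of random features under general conditions: misspecified cases and robust learning, arXiv:2610.18333.

[18] Cheng Wang, D.X. Zhou, Optimal learning rates for least squares regularized regression with unbounded sampling, J. Complexity 27 (2011) 55–67.

[19] H. Zhang, Y. Li, W. Lu, Q. Lin, On the optimality of misspecified kernel ridge regression, arXiv:2305.07241.

[20] D.X. Zhou, The covering number in learning theory, J. Complexity 18 (2002) 739–767.

[21] D.X. Zhou, Derivative reproducing properties for kernel methods in learning theory, J. Comput. Appl. Math. 220 (2008) 456–463.
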